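\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\yh}{y_h^{\epsilon}}

\begin{document}

\title{\bf\large Sharp Error Estimates and the Exact Stabilization Range for
Penalty-Based Feedback Control of the Chafee--Infante Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $y_t=\nu y_{xx}+\alpha y-\delta y^3$ on $(0,1)$, with positive
coefficients, $y(t,0)=0$ and the feedback $y(t,1)=-r\int_0^1xy\,dx$. First we show that,
for every gain $r>0$, the closed loop is globally exponentially stable if and only if
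$\alpha<\nu\lambda(r)$, where $\lambda(r)$ is an explicit eigenvalue. Next we impose the
feedback with a penalty parameter $\epsilon$ and discretize in space by linear elements
of size $h$. In the whole stable range, for compatible $H^2$ data of any size and for
small $\epsilon+h^2$, the $L^2$-error of the state and the error of the control are at
most $C(\epsilon+h^2)e^{-\gamma t}$ for every $0<\gamma<\nu\lambda(r)-\alpha$. Kundu and
Singh had obtained $C(\sqrt\epsilon+h^2+h^2/\sqrt\epsilon)$ under the restrictions
$r^2\le3\epsilon/2$ and $\alpha<\nu$. At positive times the new order also holds for
$H^1$ data that vanish at $x=0$ and need not satisfy the feedback condition. Finally, we
prove that on uniform meshes the order of the $L^2$-error is exact for every nonzero
datum in these classes, and that the estimate fails when $\alpha\ge\nu\lambda(r)$.
\end{abstract}

\section{Introduction.}
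This paper concerns the Chafee--Infante equation, actuated through the Dirichlet value
at the right end of the interval:
\begin{align}
y_t-\nu y_{xx}&=\alpha y-\delta y^3,\quad x\in(0,1),\ t>0,\label{pde}\\
y(t,0)=0,\quad y(t,1)&=u(t),\quad t>0,\label{bc}\\
y(0,x)&=y_0(x),\quad x\in(0,1).\label{ic}
\end{align}
Here $\nu,\alpha,\delta>0$, and the loop is closed with a gain $r>0$ by
\begin{equation}\label{fb}
u(t)=-r\int_0^1x\,y(t,x)\,dx .
\end{equation}

Without control, the zero state is unstable when $\alpha/\nu>\pi^2$. The law \eqref{fb}
is due to Karafyllis and Krstic \cite{KK}, who proved global exponential stability for a
class of kernels and nonlinearities by a quadratic Lyapunov functional. For
\eqref{pde}--\eqref{fb} their theorem requires
$r\le5^{1/4}(7/3)^{3/4}\approx2.823$, which ensures that the cubic term dissipates the
functional. With this gain they reach values of $\alpha/\nu$ up to about $1.34\pi^2$
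\cite[Theorem 2.1 and Example 2.4]{KK}. Rapid stabilization by other boundary feedback
laws is studied in \cite{XXZ,XZ}.

The boundary penalty method replaces a Dirichlet condition by a Robin condition with a
small parameter. Its finite element analysis for elliptic equations is found in
Babu\v ska \cite{Ba} and Barrett and Elliott \cite{BE}. Ben Belgacem, El Fekih and
Raymond \cite{BER} obtained rates for parabolic equations with prescribed boundary data,
and Casas, Mateos and Raymond \cite{CMR} treated optimal control problems. Galerkin
methods for semilinear parabolic problems with nonlocal boundary conditions were
analyzed by Fairweather and L\'opez-Marcos \cite{FL}.

The work closest to ours is that of Kundu and Singh \cite{KS}. They penalized the
feedback condition in \eqref{bc} and discretized the resulting problem by linear finite
elements. Their main result \cite[Theorem 5.1]{KS} states that the semi-discrete state
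$\yh$ and control $u_h^\epsilon$ satisfy, in the $H^i$-norm for $i=0,1$,
\begin{equation}\label{old}
\norm{y-\yh}_i\le C\Big(\sqrt\epsilon+h^{2-i}+\frac{h^{2-i}}{\sqrt\epsilon}\Big),
\qquad
|u-u_h^\epsilon|\le Cr\Big(\sqrt\epsilon+h^2+\frac{h^2}{\sqrt\epsilon}\Big).
\end{equation}
Its hypotheses include a compatible datum in $H^3$, $\alpha<\nu$ and
$r^2\le3\epsilon/2$. Thus the gain has to vanish with $\epsilon$, and the plant has to be
stable without control. Moreover, no choice of $\epsilon$ makes \eqref{old} a second order
bound for the state, although second order is observed in \cite[Section 6]{KS}.

We remove these restrictions and determine the true order. Put
$\lambda(r)=\omega^2$, where $\omega$ is the least positive root of
\begin{equation}\label{char}
(\omega^2+r)\sin\omega=r\omega\cos\omega .
\end{equation}
As $r$ grows, $\lambda(r)$ increases from $\pi^2$ to $20.19\ldots\approx2.046\pi^2$.
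Our contributions are the following.
\begin{itemize}
\item For every $r>0$, the system \eqref{pde}--\eqref{fb} is globally exponentially
stable in $L^2$ if and only if $\alpha<\nu\lambda(r)$, and the best decay rate is
$\nu\lambda(r)-\alpha$ (Theorems \ref{T:stab} and \ref{T:range}). The proof uses the
functional of \cite{KK}, but does not need the cubic term to have a sign. A maximum
principle for partial moments shows that the control eventually obeys a bound independent
of $r$. Under that bound, diffusion compensates for the cubic term.
\item Let $0<\gamma<\nu\lambda(r)-\alpha$, and let $\epsilon+h^2$ lie below a threshold
that does not depend on the datum. Then the penalized problem and its semi-discrete
scheme are globally exponentially stable with rate $\gamma$ (Theorem \ref{T:hstab}).
\item Under the same conditions, for compatible $H^2$ data and arbitrary meshes,
\[
\norm{y-\yh}+r^{-1}|u-u_h^\epsilon|\le C(\epsilon+h^2)e^{-\gamma t},\qquad
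\norm{y-\yh}_1\le C\Big(h+\frac{\epsilon+h^2}{\sqrt{\tau+\epsilon}}\Big)e^{-\gamma t},
\]
where $\tau=\min\{t,1\}$. For $H^1$ data that merely vanish at $x=0$, the first bound
holds with an extra factor $\tau^{-3/4}$ (Theorem \ref{T:main}).
\item On uniform meshes the $L^2$-error has exact order $\epsilon+h^2$ for every such
nonzero datum (Theorem \ref{T:lower}). If $\alpha>\nu\lambda(r)$, the scheme does not
converge uniformly in time on bounded sets of data (Theorem \ref{T:range}).
\end{itemize}

The following notation and conventions are used.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ are the inner product and norm of $L^2(0,1)$,
$\norm{\cdot}_k$ is the norm of $H^k(0,1)$, and $\norm{\cdot}_\infty$ is the maximum
norm. We write $m(w)=(x,w)$ and
\[
V=\{w\in H^1:w(0)=0\},\quad V_0=\{w\in V:w(1)=-rm(w)\},\quad D=H^2\cap V_0 .
\]
\item For $v,w\in V$ we have $\norm w\le\norm{w}_\infty\le\norm{w_x}$ and
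\begin{equation}\label{agmon}
\norm w_\infty^2\le2\norm w\norm{w_x},\qquad
\norm{v^3-w^3}\le\tfrac32\big(\norm v_\infty^2+\norm w_\infty^2\big)\norm{v-w}.
\end{equation}
\item Replacing $y$ by $\sqrt{\delta/\nu}\,y(t/\nu,x)$ turns $(\nu,\alpha,\delta,\gamma)$
into $(1,\alpha/\nu,1,\gamma/\nu)$ and leaves $r,\epsilon,h$ unchanged.
\emph{From now on $\nu=\delta=1$.} We put $f(s)=\alpha s-s^3$, $\lambda=\lambda(r)$ and
$\gamma_*=\lambda-\alpha$.
\item Constants $C$ never depend on $t$, $\epsilon$ or the mesh. In Sections 2--4 they
depend on the datum only when a bound $R$ for it has been specified, and then only
through $R$. In those sections the gain enters constants and thresholds only through an
upper bound for $r$ and a positive lower bound for $\gamma_*-\gamma$.
\end{itemize}

Section 2 treats the stabilization and regularity of the Dirichlet problem. Section 3
introduces the penalized problem and its a priori bounds. Section 4 contains the
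stabilization of the scheme and the error estimates, and Section 5 discusses their
sharpness. Two proofs of a standard type are deferred to the Appendix.

\section{Dirichlet Control Problem.}
We begin with the linear part of the closed loop. Set
\[
Kw=w+rm(w)x,\qquad \ip vw=(Kv,w),\qquad |w|_0^2=\ip ww=\norm w^2+rm(w)^2 .
\]
Then $\frac12|w|_0^2$ is the Lyapunov functional of \cite{KK}. The operator $K$ is
symmetric in $L^2$, $I\le K\le(1+r/3)I$, and $K^{-1}v=v-\frac{3r}{3+r}m(v)x$. It maps
$V_0$ onto $H_0^1$ and $D$ onto $H^2\cap H_0^1$. For $w\in D$ let
$Lw=-w_{xx}=-(Kw)_{xx}$. Then $L$ maps $D$ onto $L^2$, and
\begin{equation}\label{form}
\ip{Lw}{v}=\big((Kw)_x,(Kv)_x\big),\qquad w\in D,\ v\in V_0 .
\end{equation}
Hence $L$ is positive and self-adjoint for $\ip\cdot\cdot$, with compact inverse and form
domain $V_0$. The norms $|L^{1/2}w|_0$ on $V_0$ and $\norm{Lw}$ on $D$ are equivalent to
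$\norm w_1$ and $\norm w_2$. The closed loop system reads
\begin{equation}\label{abs}
y_t+Ly=f(y),\qquad y(0)=y_0 .
\end{equation}

We shall use two standard estimates. If $w_t+Lw=g$ on $(s,t)$, then
\begin{align}
\norm{w(t)}_1^2+\int_s^t\norm{Lw}^2
&\le C\Big(|L^{1/2}w(s)|_0^2+\int_s^t\norm g^2\Big),\label{S1}\\
\norm{w(t)}_1^2+\int_{(s+t)/2}^t\norm{Lw}^2
&\le C\Big(\frac{\norm{w(s)}^2}{t-s}+\int_s^t\norm g^2\Big).\label{S2}
\end{align}
The first follows by testing with $Lw$ in $\ip\cdot\cdot$. For the second, apply
\eqref{S1} to the forced part of $w$ and the spectral theorem to the free part.

\begin{lemma}\label{L:eig}
The eigenvalues of $L$ are simple. They are the squares of the positive roots $\omega$ of
\eqref{char}, with eigenfunctions $\sin\omega x$. As $r$ runs through $(0,\infty)$, the
least one, $\lambda(r)$, increases from $\pi^2$ to $\omega_*^2$, where
$\omega_*=4.4934\ldots$ is the least positive root of $\tan\omega=\omega$. In particular,
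\begin{equation}\label{lam}
\pi^2<\lambda<81/4<12\sqrt3 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{form}, $\ip{Lw}w\ge\pi^2\norm{Kw}^2\ge\pi^2|w|_0^2$. An eigenfunction is
therefore a multiple of $\sin\omega x$ with $\omega\ge\pi$. This function lies in $D$
exactly when \eqref{char} holds, which excludes $\omega=\pi$. On $(\pi,\omega_*)$ the
equation reads $r=\omega^2/(\omega\cot\omega-1)$, and the right side increases from $0$
to $\infty$.
\end{proof}

The next theorem puts no restriction on the gain or on the reaction coefficient.

\begin{theorem}\label{T:wp}
Let $r,\alpha>0$ and $y_0\in L^2$. Then \eqref{abs} has a unique solution
\[
y\in C([0,\infty);L^2)\cap C^1((0,\infty);L^2)\cap C((0,\infty);D).
\]
With $C$ independent of $y_0$,
\begin{gather}
\norm{y(t)}^2+\int_s^t\norm{y_x}^2\le Ce^{C(t-s)}\norm{y(s)}^2\quad(0\le s\le t),
\label{A1}\\
\norm{y(t)}\le C\quad(t\ge1),\qquad \norm{y(t)}_1\le C\quad(t\ge2).\label{A2}
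\end{gather}
If $\norm{y_0}\le R$, then for all $s\ge0$
\begin{equation}\label{A3}
\norm{y(s)}\le C,\qquad
\int_s^{s+1}\big(\norm{y_x}^2+\norm y_\infty^4+\norm{f(y)}^2\big)\le C\norm{y(s)}^2 .
\end{equation}
\end{theorem}
\begin{proof}
We prove the bounds here, and existence and uniqueness in the Appendix. Let
$d=\frac12(1+4r)^{-4}$ and take $\zeta\in V$ with
\begin{equation}\label{zeta}
0\le\zeta\le1,\qquad\zeta(1)=1,\qquad\zeta=0\text{ on }[0,1-2d],\qquad|\zeta_x|\le1/d,
\end{equation}
for instance $\zeta_0=\max\{0,1-(1-x)/d\}$. Define
\[
Qw=r\big[m(w)\zeta+(\zeta,w)(x-\zeta)\big].
\]
This operator is symmetric in $L^2$. Since $\norm\zeta\le\norm\zeta_{L^4}\le(1+4r)^{-1}$
and $|x-\zeta|\le1$,
\[
(Qw)(1)=rm(w),\qquad\norm{Qw}_{L^4}\le\tfrac12\norm w,\qquad\norm{(Qw)_x}\le C\norm w .
\]
Put $\chi=y+Qy$ and $W=(\chi,y)$. Then $\frac12\norm y^2\le W\le\frac32\norm y^2$ and
$\chi\in H_0^1$. Testing the equation with $\chi$ gives
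\begin{equation}\label{Wid}
\tfrac12W'+(y_x,\chi_x)+(y^3,\chi)=\alpha W .
\end{equation}
Here $(y_x,\chi_x)\ge\frac12\norm{y_x}^2-C\norm y^2$, and H\"older's inequality gives
$(y^3,\chi)\ge\frac12\norm y_{L^4}^4\ge\frac12\norm y^4$. Thus
\[
W'+\norm{y_x}^2+\tfrac49W^2\le CW .
\]
This implies \eqref{A1} and, by comparison with the logistic equation,
$W(t)\le C(1+1/t)$. The first bounds in \eqref{A2} and \eqref{A3} follow. The integral
bound in \eqref{A3} then follows from \eqref{A1} and \eqref{agmon}. Finally, apply
\eqref{A3} to the solution restarted at time $1$ and use \eqref{S2} on $(t-1,t)$. This
gives the second bound in \eqref{A2}.
\end{proof}

\subsection{Stabilization.}
The feedback has a negative sign, so $e^{-tL}$ does not preserve positivity. It does
preserve the positivity of partial moments. Such cumulative mass functions are a familiar
tool for radial parabolic problems; see, for example, \cite{JL}.

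\begin{lemma}\label{L:pos}
Let $0\le g\in L^2$ and $\psi=x(1-x^2)/6$. Then $m(e^{-tL}g)\ge0$ for $t\ge0$, and
\[
r\int_0^\infty m(e^{-tL}g)\,dt=\frac{3r}{3+r}(g,\psi).
\]
\end{lemma}
\begin{proof}
Let $w=e^{-tL}g$ and $M(t,x)=\int_0^x\xi\,w(t,\xi)\,d\xi$. The function $M$ is continuous
for $t\ge0$ and smooth for $t>0$. It satisfies $M(0,\cdot)\ge0$ and
\[
M_t=xw_x-w=M_{xx}-\frac2xM_x,\qquad M(t,0)=0,\qquad M_x(t,1)=-rM(t,1).
\]
Suppose that $e^{-t}M$ has a negative minimum over $[0,T]\times[0,1]$. It is attained at
a point with $t>0$ and $x>0$. If $x=1$, then $M_x\le0$ there, whereas $M_x=-rM>0$. If
$x<1$, then $M_x=0$, $M_{xx}\ge0$ and $M_t\le M<0$, which contradicts the equation. Hence
$m(w(t))=M(t,1)\ge0$.

Next, $\int_0^\infty e^{-tL}g\,dt=L^{-1}g$, and $v=KL^{-1}g\in H^1_0$ solves $-v_{xx}=g$.
Since $\psi\in H_0^1$ and $-\psi''=x$, we get $(1+r/3)\,m(L^{-1}g)=m(v)=(g,\psi)$.
\end{proof}

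\begin{lemma}\label{L:u}
Let $r>0$ and $0<\alpha\le12\sqrt3$. There is a time $t_*$, independent of $y_0$, such
that $|u(t)|\le5$ for all $t\ge t_*$.
\end{lemma}
\begin{proof}
By \eqref{A2}, $\norm{y(t)}_\infty\le R_*$ for $t\ge2$, with $R_*$ independent of $y_0$.
Suppose that $|u|\le U$ on $[t_0,\infty)$, where $t_0\ge2$ and $5<U\le R_*$. We claim that
\begin{equation}\label{contr}
|u(t)|\le\frac r{r+3}\,U+Ce^{-c(t-t_0)},\qquad t\ge t_0,
\end{equation}
with $C,c>0$ independent of $y_0$, $t_0$ and $U$. Then $|u|\le\frac{r+1}{r+3}U$ after a
fixed delay, and finitely many repetitions, starting from $U=R_*$, prove the lemma.

Since $U>5>\sqrt\alpha$, there is $x_*>1$ such that
\[
Y(x)=\sqrt\alpha\,\coth\big(\sqrt{\alpha/2}\,(x_*-x)\big)
\]
satisfies $Y(1)=U$. On $[0,1]$ this function is increasing, $Y>\sqrt\alpha$, and
$Y''=-f(Y)>0$. Put $Z=Y+R_*e^{-2\alpha(t-t_0)}$. Because $f'\le-2\alpha$ on
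$[\sqrt\alpha,\infty)$, we have $Z_t-Z_{xx}\ge f(Z)$. Also $|y|\le Z$ for $t=t_0$ and for
$x\in\{0,1\}$. The comparison principle for the Dirichlet problem, applied to $\pm y$,
gives $|y|\le Z$ for $t\ge t_0$.

Let $g_0=\max_{[0,\sqrt\alpha]}f=2\alpha^{3/2}/(3\sqrt3)$. Since $-f$ is nonnegative and
increasing on $[\sqrt\alpha,\infty)$,
\[
|f(y)|\le g_0-f(Z)\le g_0+Y''+Ce^{-2\alpha(t-t_0)} .
\]
Insert this in Duhamel's formula
\[
u(t)=-r\,m\big(e^{-(t-t_0)L}y(t_0)\big)-r\int_{t_0}^tm\big(e^{-(t-s)L}f(y(s))\big)\,ds .
\]
Lemma \ref{L:pos} and the bound $\norm{e^{-tL}}\le Ce^{-\pi^2t}$ yield
\[
|u(t)|\le\frac{3r}{3+r}(g_0+Y'',\psi)+Ce^{-c(t-t_0)} .
\]
Now $\int_0^1\psi=1/24$, so that
\[
3(g_0,\psi)=\frac{\alpha^{3/2}}{12\sqrt3}\le\sqrt\alpha .
\]
Furthermore, $\psi'(0)=1/6$, $\psi'(1)=-1/3$, and $m(Y)\ge Y(0)/2$ by monotonicity.
Two integrations by parts give
\[
3(Y'',\psi)=U+\tfrac12Y(0)-3m(Y)\le U-Y(0)\le U-\sqrt\alpha .
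\]
Adding the last two inequalities proves \eqref{contr}.
\end{proof}

The next lemma shows that this bound on the boundary value is enough to retain the full
linear decay rate.

\begin{lemma}\label{L:quart}
Let $r>0$, $w\in V_0$ and $|w(1)|\le5$. Then
\[
\norm{(Kw)_x}^2+(w^3,Kw)\ge\lambda|w|_0^2 .
\]
\end{lemma}
\begin{proof}
Put $b=w(1)$, so that $Kw=w-bx$, and set
\[
E_2=\norm{(Kw)_x}^2-\lambda|w|_0^2,\qquad E_4=(w^3,Kw).
\]
By \eqref{form}, $E_2\ge0$. We may therefore assume $E_4<0$. Let
\[
p=-b\,m(w)=rm(w)^2\ge0,\qquad
\Sigma=\int_0^1\big(w^2-\tfrac12bxw\big)\,dx=\norm w^2+\tfrac12p .
\]
Completing the square and using the Cauchy--Schwarz inequality,
\[
E_4=\int_0^1\big(w^2-\tfrac12bxw\big)^2dx-\frac{b^2}4\int_0^1x^2w^2dx
\ge\Sigma^2-\frac{b^2}4\Sigma .
\]
It follows that $\Sigma<b^2/4$ and $E_4\ge-b^4/64$. Next, $|w|_0^2=\norm w^2+p$ and
$\norm{Kw}^2=\norm w^2+2p+b^2/3$. Since $Kw\in H_0^1$ and $\pi^2<\lambda<3\pi^2$,
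\[
E_2\ge\pi^2\norm{Kw}^2-\lambda|w|_0^2
=\frac{\pi^2}3b^2-(\lambda-\pi^2)\Sigma+\frac{3\pi^2-\lambda}2\,p
\ge\Big(\frac{7\pi^2}{12}-\frac\lambda4\Big)b^2 .
\]
By \eqref{lam} and $b^2\le25$, we conclude that
$E_2+E_4\ge\big(\frac{7\pi^2}{12}-\frac{81}{16}-\frac{25}{64}\big)b^2\ge0.3\,b^2\ge0$.
\end{proof}

\begin{theorem}\label{T:stab}
Let $r>0$ and $0<\alpha<\lambda(r)$. There is a constant $C$ such that, for all
$y_0\in L^2$ and $t\ge0$,
\[
\norm{y(t)}\le Ce^{-(\lambda(r)-\alpha)t}\norm{y_0}.
\]
\end{theorem}
\begin{proof}
By \eqref{lam}, Lemma \ref{L:u} applies. For $t\ge t_*$, Lemma \ref{L:quart} gives
\[
\frac12\frac d{dt}|y|_0^2=-\norm{(Ky)_x}^2-(y^3,Ky)+\alpha|y|_0^2\le-\gamma_*|y|_0^2 .
\]
On $[0,t_*]$ we use \eqref{A1}.
\end{proof}

The error analysis covers two classes of data, distinguished by an exponent $\sigma$.

\medskip
\noindent\textbf{(H1).} $y_0\in D$, $\norm{y_0}_2\le R$, and $\sigma=1$.

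\noindent\textbf{(H2).} $y_0\in V$, $\norm{y_0}_1\le R$, and $\sigma=1/4$.

\begin{theorem}\label{T:reg}
Let $0<\alpha<\lambda(r)$ and assume (H1) or (H2). Then
$y\in H^1_{\rm loc}((0,\infty);D)$, and $\norm{y(t)-y_0}\le Ct^\sigma$ for $t\le1$. For
all $t>0$, with $\tau=\min\{t,1\}$,
\[
\norm{y(t)}_\infty+\tau^{1-\sigma}\norm{y(t)}_2
+\tau^{3/2-\sigma}\Big(\int_{t-\tau/4}^t\norm{y_t}_2^2\Big)^{1/2}\le Ce^{-\gamma_*t}.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Penalized Control Problem.}
As in \cite{KS}, let $\epsilon>0$ and replace the condition at $x=1$ by
\begin{equation}\label{robin}
\epsilon y_x^\epsilon(t,1)+y^\epsilon(t,1)=-r\,m(y^\epsilon(t)).
\end{equation}
The corresponding bilinear form on $V$ is
\[
B(w,\chi)=(w_x,\chi_x)+\frac1\epsilon\big(w(1)+rm(w)\big)\chi(1).
\]
We treat this problem and its semi-discrete scheme together. Let $0=x_0<\dots<x_n=1$ be
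any partition, with largest interval length $h$. Let $S_h\subset V$ be the space of
continuous piecewise linear functions vanishing at $0$, $I_h$ the nodal interpolant, and
$P_h$ the $L^2$-projection onto $S_h$. For $h=0$ we put $S_0=V$ and $I_0=P_0=I$. The
closure of $S_h$ in $L^2$ is denoted by $H_h$. We seek $\yh(t)\in S_h$, $t>0$, such that
\begin{equation}\label{scheme}
(y^\epsilon_{ht},\chi)+B(\yh,\chi)=(f(\yh),\chi)\quad\text{for all }\chi\in S_h,
\qquad\yh(0)=y_{0h}\in H_h,
\end{equation}
and set $u_h^\epsilon=-rm(\yh)$. For $h>0$ this is the scheme of \cite{KS}. For $h=0$ it
is the penalized problem itself.

Let $L_h$ be the operator in $H_h$ associated with $B$, so that
$(L_hw,\chi)=B(w,\chi)$ for all $\chi\in S_h$. The form $B$ is not symmetric, and its
nonsymmetric part has size $r/\epsilon$. However, $x\in S_h$, and this allows us to
symmetrize it exactly. Set
\[
K_\epsilon w=w+\frac r{1+\epsilon}m(w)x,\qquad
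\ip vw_\epsilon=(K_\epsilon v,w),\qquad|w|_\epsilon^2=\ip ww_\epsilon .
\]
The operator $K_\epsilon$ maps $S_h$ onto itself. Both $K_\epsilon$ and its inverse are
bounded in $L^2$ and in $V$ uniformly in $\epsilon$, and
$\norm w^2\le|w|_\epsilon^2\le(1+r/3)\norm w^2$.

\begin{lemma}\label{L:sym}
The operator $L_h$ is positive and self-adjoint for $\ip\cdot\cdot_\epsilon$, with compact
inverse. The estimates \eqref{S1} and \eqref{S2} hold for $L_h$ and $|\cdot|_\epsilon$,
uniformly in $\epsilon$ and the mesh. If $\epsilon\le1$, then
$|L_h^{1/2}x|_\epsilon^2\le C/\epsilon$.
\end{lemma}
\begin{proof}
Let $a_\epsilon(v,\chi)=(v_x,\chi_x)+\epsilon^{-1}v(1)\chi(1)$. For $\chi\in V$ we have
$a_\epsilon(x,\chi)=(1+\epsilon^{-1})\chi(1)$, and therefore
$B(w,\chi)=a_\epsilon(K_\epsilon w,\chi)$. Taking $\chi=K_\epsilon v$ shows that $L_h$ is
the operator associated, in $\ip\cdot\cdot_\epsilon$, with the closed symmetric form
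$a_\epsilon(K_\epsilon w,K_\epsilon v)$ on $S_h$. In particular,
\[
|L_h^{1/2}w|_\epsilon^2=a_\epsilon(K_\epsilon w,K_\epsilon w)
\ge\norm{(K_\epsilon w)_x}^2\ge C^{-1}\norm w_1^2 .
\]
This and self-adjointness are all that \eqref{S1} and \eqref{S2} require. The last
assertion follows by taking $w=x$ in the equality above.
\end{proof}

\begin{lemma}\label{L:hapr}
Let $r,\alpha,\epsilon>0$ and $0\le h\le d=\frac12(1+4r)^{-4}$. For every $y_{0h}\in H_h$,
problem \eqref{scheme} has a unique global solution in the class of Theorem \ref{T:wp},
with $D$ replaced by the domain of $L_h$. It satisfies \eqref{A1}--\eqref{A3}, uniformly
in $\epsilon$ and the mesh.
\end{lemma}
\begin{proof}
The function $\zeta=I_h\zeta_0$ satisfies \eqref{zeta}. With this choice,
$\chi=\yh+Q\yh$ belongs to $S_h$, and
\[
B(\yh,\chi)=(y^\epsilon_{hx},\chi_x)+\epsilon^{-1}\chi(1)^2 .
\]
So \eqref{Wid} holds with an additional nonnegative term on the left. The rest of the
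proof of Theorem \ref{T:wp} applies, by Lemma \ref{L:sym}. Existence and uniqueness are
proved in the Appendix.
\end{proof}

Let $\lambda_h$ be the least eigenvalue of $L_h$. It controls the decay of small solutions.

\begin{lemma}\label{L:local}
Every solution of \eqref{scheme} satisfies
\[
\frac12\frac d{dt}|\yh|_\epsilon^2+(\lambda_h-\alpha)|\yh|_\epsilon^2
\le r^4|\yh|_\epsilon^4 .
\]
\end{lemma}
\begin{proof}
Take $\chi=K_\epsilon\yh=\yh-bx$, where $b=-\frac r{1+\epsilon}m(\yh)$. Then use
$s^4-bxs^3\ge-b^4$, valid for all real $s$ and $x\in[0,1]$, together with
$|b|\le r|\yh|_\epsilon$.
\end{proof}

\section{Finite Element Approximation.}
In this section $0<\gamma<\gamma_*=\lambda(r)-\alpha$, and
\[
\mu=\epsilon+h^2\le1 .
\]
We recall that, for $w\in H^2\cap V$ and on any partition,
\begin{equation}\label{interp}
\big((w-I_hw)_x,\chi_x\big)=0\quad(\chi\in S_h),\qquad
\norm{w-I_hw}+h\norm{w-I_hw}_1\le Ch^2\norm w_2 .
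\end{equation}
We use an elliptic projection that accounts for the penalty and the mesh in a single
step. For $w\in D$ define
\begin{equation}\label{proj}
\Pi w=I_hw+c(w)x,\qquad c(w)=\frac{r\,m(w-I_hw)-\epsilon w_x(1)}{1+\epsilon+r/3}.
\end{equation}

\begin{lemma}\label{L:proj}
For $w\in D$ we have $L_h\Pi w=P_hLw$ and $|c(w)|+\norm{w-\Pi w}\le C\mu\norm w_2$.
Moreover, $\lambda_h\ge\lambda-C\mu$.
\end{lemma}
\begin{proof}
Let $\chi\in S_h$. By \eqref{interp} and $w(1)=-rm(w)$,
\begin{align*}
B(\Pi w,\chi)&=(w_x,\chi_x)
+\frac1\epsilon\big[(1+\epsilon+r/3)c(w)-r\,m(w-I_hw)\big]\chi(1)\\
&=(w_x,\chi_x)-w_x(1)\chi(1)=(Lw,\chi).
\end{align*}
The bounds follow from \eqref{interp}, \eqref{proj} and $|w_x(1)|\le C\norm w_2$. Now let
$L_hv=\lambda_hv$ with $|v|_0=1$, and put $w=L^{-1}v$. Then $\Pi w=v/\lambda_h$, so
$1/\lambda_h\le|w|_0+C\mu\norm w_2\le1/\lambda+C\mu$.
\end{proof}

Put $\gamma_1=(\gamma+\gamma_*)/2$. From now on $\mu$ is so small that $h\le d$ and
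$\lambda_h-\alpha\ge\gamma_1$. By the spectral theorem, $G(t)=e^{-t(L_h-\alpha)}P_h$ then
satisfies, as an operator on $L^2$,
\begin{equation}\label{G}
\norm{G(t)}+t\norm{G'(t)}\le Ce^{-\gamma t}.
\end{equation}
We choose $y_{0h}=I_hy_0$ under (H1), as in \cite{KS}, and $y_{0h}=P_hy_0$ under (H2).
Write
\[
z=y-\yh=\eta+\theta,\qquad\eta=y-\Pi y,\qquad\theta=\Pi y-\yh,\qquad N=y^3-(\yh)^3 .
\]
In both cases $\norm{y_{0h}}\le C$ and $\norm{P_hz(0)}\le C\mu$. By \eqref{abs},
\eqref{scheme} and Lemma \ref{L:proj},
\begin{equation}\label{theta}
\theta_t+(L_h-\alpha)\theta=P_h(\alpha\eta-\eta_t-N),\qquad t>0.
\end{equation}
The right side contains no negative power of $\epsilon$. The following preliminary
estimate uses integration by parts in time, as is usual for nonsmooth data
\cite[Chapter 3]{Th}.

\begin{lemma}\label{L:err}
Assume (H1) or (H2), and let $\beta(t)=\mu(\tau+\mu)^{\sigma-1}$. Then, for $t\ge0$,
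\[
\norm{z(t)}\le C\beta(t)e^{-\gamma t}\exp\Big(C\int_0^t\norm z\norm{z_x}\,ds\Big).
\]
\end{lemma}
\begin{proof}
Put $X(t)=\int_0^te^{\gamma s}\norm{N(s)}\,ds$. We first show that
\begin{equation}\label{zX}
e^{\gamma t}\norm{z(t)}\le C\big(\beta(t)+X(t)\big).
\end{equation}
Let $t>0$ and $t'=3\tau/4$. Apply Duhamel's formula to \eqref{theta} on $(s_0,t)$, and
integrate the term with $\eta_t$ by parts on $(s_0,t')$. The terms at $s_0$ add up to
$G(t-s_0)z(s_0)$. Letting $s_0\to0$, we obtain
\begin{align*}
\theta(t)={}&G(t)z(0)-G(t-t')\eta(t')-\int_0^{t'}G'(t-s)\eta\,ds\\
&-\int_{t'}^tG(t-s)\eta_t\,ds+\int_0^tG(t-s)(\alpha\eta-N)\,ds .
\end{align*}
Lemma \ref{L:proj} and Theorem \ref{T:reg} give
\begin{equation}\label{eta}
\norm{\eta(s)}\le C\mu\min\{s,1\}^{\sigma-1}e^{-\gamma_*s},\qquad
\int_{t'}^te^{\gamma s}\norm{\eta_t}\,ds\le C\mu\tau^{\sigma-1}.
\end{equation}
For the second bound we apply the Cauchy--Schwarz inequality on $(t',t)$ if $t\le1$. If
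$t>1$ we apply it on the intervals $(j/4,(j+1)/4)$, $j\ge3$, and sum, using
$\gamma<\gamma_*$. Since $t-s\ge\tau/4$ for $s\le t'$, \eqref{G} and \eqref{eta} yield
$e^{\gamma t}\norm{z(t)}\le C(\mu\tau^{\sigma-1}+X(t))$. This is \eqref{zX} for $t\ge\mu$.

For $t\le\mu$, let $g=y(\mu)\in D$. By Theorem \ref{T:reg} and Lemma \ref{L:proj},
$\norm g_2\le C\mu^{\sigma-1}$ and $\norm{y(t)-\Pi g}\le C\mu^\sigma$ for $0\le t\le\mu$.
The function $w=\yh-\Pi g$ solves
\[
w_t+(L_h-\alpha)w=P_h(\alpha\Pi g-Lg-y^3+N),\qquad w(0)=P_h(y_0-\Pi g)-P_hz(0).
\]
Hence $\norm{w(t)}\le C(\mu^\sigma+t\mu^{\sigma-1}+X(t))$, and \eqref{zX} holds in this
case too.

It remains to estimate $X$. Since $N=3y^2z-3yz^2+z^3$, \eqref{agmon} and \eqref{zX} give
\[
X'\le C\big(\norm y_\infty^2+\norm z\norm{z_x}\big)(\beta+X).
\]
In the product $\norm z\norm{z_x}\beta$ we use \eqref{zX} once more, along with
$\beta\le1$. This leads to
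\[
X'\le C\big(\norm y_\infty^2\beta+e^{-\gamma t}\norm{z_x}\beta^2\big)
+C\big(\norm y_\infty^2+e^{-\gamma t}\norm{z_x}+\norm z\norm{z_x}\big)X .
\]
For every integer $j\ge0$, the inequality $\sigma\ge1/4$ and \eqref{A3}, applied to $y$
and to $\yh$, give
\begin{equation}\label{unit}
\int_j^{j+1}\beta\le C\mu,\qquad\int_j^{j+1}\beta^4\le C\mu^2,\qquad
\int_j^{j+1}\norm{z_x}^2\le C .
\end{equation}
Also $\norm y_\infty\le Ce^{-\gamma t}$. So the first bracket has integral at most $C\mu$
over $(0,\infty)$, and $\norm y_\infty^2+e^{-\gamma t}\norm{z_x}$ has integral at most
$C$. Gronwall's inequality gives $X(t)\le C\mu\exp(C\int_0^t\norm z\norm{z_x})$. Since
$\mu\le2\beta$, the lemma follows from \eqref{zX}.
\end{proof}

\subsection{Stabilization.}
We combine convergence on a finite interval with local stability, a well-known approach to
long-time estimates; see Larsson \cite{La}. Because \eqref{A2} does not depend on the
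datum, neither does the resulting threshold.

\begin{theorem}\label{T:hstab}
Let $r,\alpha>0$ and $0<\gamma<\lambda(r)-\alpha$. There are $\mu_0\in(0,1]$ and $C$ such
that, whenever $\epsilon>0$, $h\ge0$ and $\epsilon+h^2\le\mu_0$,
\[
\norm{\yh(t)}\le Ce^{-\gamma t}\norm{y_{0h}}
\qquad\text{for all }y_{0h}\in H_h,\ t\ge0 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{L:hapr}, $\norm{\yh(2)}_1\le R$ with $R$ independent of $y_{0h}$, $\epsilon$
and the mesh. Let $\tilde y$ solve \eqref{abs} with datum $\yh(2)\in S_h$. The pair
$\tilde y$, $\yh(2+\cdot)$ falls under (H2). By \eqref{A3}, the integral in Lemma
\ref{L:err} over $(0,T)$ is at most $CT$ for $T\ge1$. That lemma and Theorem
\ref{T:stab} therefore give
\[
|\yh(2+T)|_\epsilon\le Ce^{-\gamma T}+Ce^{CT}\mu .
\]
Choose first $T$ and then $\mu_0$ so that $r^4|\yh(2+T)|_\epsilon^2<\gamma_1-\gamma$. By
Lemma \ref{L:local}, this inequality persists for $t\ge2+T$, and there
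$\frac d{dt}|\yh|_\epsilon^2\le-2\gamma|\yh|_\epsilon^2$. On $[0,2+T]$ we use \eqref{A1}.
\end{proof}

\subsection{Error estimates.}
We can now prove the main result.

\begin{theorem}\label{T:main}
Let $r,\alpha>0$, $0<\gamma<\lambda(r)-\alpha$, $\epsilon>0$ and $h\ge0$. Assume
$\epsilon+h^2\le\mu_0$, with $\mu_0$ from Theorem \ref{T:hstab}, and write
$\tau=\min\{t,1\}$.
\begin{itemize}
\item[\rm(i)] If $y_0\in D$, $\norm{y_0}_2\le R$ and $y_{0h}=I_hy_0$, then for $t\ge0$
\begin{align}
\norm{y(t)-\yh(t)}+r^{-1}|u(t)-u_h^\epsilon(t)|&\le C(\epsilon+h^2)e^{-\gamma t},
\label{M1}\\
\norm{y(t)-\yh(t)}_1&\le C\Big(h+\frac{\epsilon+h^2}{\sqrt{\tau+\epsilon}}\Big)
e^{-\gamma t}.\label{M2}
\end{align}
\item[\rm(ii)] If $y_0\in V$, $\norm{y_0}_1\le R$ and $y_{0h}=P_hy_0$, then for $t>0$
\begin{align}
\norm{y(t)-\yh(t)}+r^{-1}|u(t)-u_h^\epsilon(t)|
&\le C(\epsilon+h^2)\tau^{-3/4}e^{-\gamma t},\label{M3}\\
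\norm{y(t)-\yh(t)}_1&\le C\Big(h+\frac{\epsilon+h^2}{\sqrt\tau}\Big)\tau^{-3/4}
e^{-\gamma t}.\label{M4}
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
Theorems \ref{T:stab} and \ref{T:hstab} give $\norm{z(t)}\le Ce^{-\gamma t}$. With
\eqref{unit}, this implies $\int_0^\infty\norm z\norm{z_x}\le C$. Lemma \ref{L:err} then
gives $\norm{z(t)}\le C\beta(t)e^{-\gamma t}$. Since $|u-u_h^\epsilon|\le r\norm z$, we
obtain \eqref{M1} and \eqref{M3}.

Next write \eqref{theta} as $\theta_t+L_h\theta=P_h(\alpha z-\eta_t-N)$, and let
$J=[t-\tau/4,t]$. On $J$ we have
$\norm z+\norm\theta\le C\mu\tau^{\sigma-1}e^{-\gamma t}$. By \eqref{agmon}, \eqref{A3},
Lemma \ref{L:proj} and Theorem \ref{T:reg},
\[
\int_J\norm N^2\le C\sup_J\norm z^2,\qquad
\int_J\norm{\eta_t}^2\le C\mu^2\tau^{2\sigma-3}e^{-2\gamma t}.
\]
So \eqref{S2} for $L_h$ yields $\norm{\theta(t)}_1\le C\mu\tau^{\sigma-3/2}e^{-\gamma t}$.
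Also $\norm{\eta(t)}_1\le C(h+\mu)\tau^{\sigma-1}e^{-\gamma t}$. This proves \eqref{M4},
and it proves \eqref{M2} for $t\ge\epsilon$.

Finally, let $y_0\in D$ and $t\le\epsilon$. The functions $v=y-y_0$ and $w=\yh-\Pi y_0$
solve
\begin{align*}
v_t+Lv&=f(y)-Ly_0,& v(0)&=0,\\
w_t+L_hw&=P_h\big(f(y)-Ly_0-\alpha z+N\big),& w(0)&=-c(y_0)x .
\end{align*}
Here $\norm{f(y)-Ly_0}\le C$ and, as above, $\int_0^t\norm{N-\alpha z}^2\le C\mu^2$. By
\eqref{S1} and Lemmas \ref{L:sym} and \ref{L:proj},
\[
\norm{v(t)}_1^2+\norm{w(t)}_1^2\le C\big(t+\mu^2+\mu^2/\epsilon\big)\le C\mu^2/\epsilon .
\]
Since $z=v-w+(y_0-\Pi y_0)$ and $\norm{y_0-\Pi y_0}_1\le C(h+\mu)$, \eqref{M2} follows.
\end{proof}

\begin{remark}
The constants are uniform for bounded $r$ as long as $\lambda(r)-\alpha-\gamma$ stays away
from zero. Since $\lambda(r)>\pi^2$, the theorem includes the regime $\alpha<1$,
$r^2\le3\epsilon/2$ of \cite{KS}. The right side of \eqref{M2} is at most
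$C(h+\sqrt\epsilon+h^2/\sqrt\epsilon)$. Hence part (i) implies every bound in \eqref{old}
for $\epsilon+h^2\le\mu_0$. Taking $h=0$ shows that the penalization alone is first order
accurate in $L^2$.
\end{remark}

\section{Sharpness and Examples.}
We now show that neither the order in \eqref{M1} nor the range of $\alpha$ can be
improved. By \eqref{proj}, the penalty error is driven by the flux $y_x(t,1)$. We first
check that this flux cannot vanish identically, using the Dirichlet quotient method; see
Foias and Saut \cite{FS}. In Lemma \ref{L:flux} and Theorem \ref{T:lower}, constants may
depend on $y_0$.

\begin{lemma}\label{L:flux}
Let $0<\alpha<\lambda(r)$ and $0\ne y_0\in V$. There are $0<t_1<t_2$ such that
$\int_{t_1}^{t_2}y_x(t,1)\,dt\ne0$.
\end{lemma}
\begin{proof}
Choose $t_0>0$ with $y(t_0)\ne0$. For $t\ge t_0$, as long as $y\ne0$, put $w=y/|y|_0$ and
$\Lambda=\ip{Lw}w$. From \eqref{abs},
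\[
\tfrac12\Lambda'=-|(L-\Lambda)w|_0^2-\ip{(L-\Lambda)w}{y^2w},
\qquad\text{so}\qquad
\Lambda'+|(L-\Lambda)w|_0^2\le C\norm y_\infty^4 .
\]
The right side is integrable by Theorem \ref{T:reg}, so $\Lambda$ is bounded. Then
$(\log|y|_0)'=\alpha-\Lambda-\ip{y^2w}w$ is bounded, and $y(t)\neq0$ for all $t\ge t_0$.

It also follows that $(L-\Lambda)w\to0$ along a sequence of times tending to infinity.
Along this sequence $w$ is bounded in $H^2$. A subsequence converges, weakly in $H^2$ and
strongly in $C^1([0,1])$, to a normalized eigenfunction of $L$. This is a nonzero multiple
of $\sin\omega x$, and $\cos\omega\ne0$ by \eqref{char}. Hence the continuous function
$t\mapsto y_x(t,1)$ is not identically zero.
\end{proof}

\begin{theorem}\label{T:lower}
In either case of Theorem \ref{T:main}, let $y_0\ne0$, and let $t_1,t_2$ be as in Lemma
\ref{L:flux}. There are $c_1,\mu_1>0$ such that, for uniform partitions or $h=0$, and for
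$\epsilon+h^2\le\mu_1$,
\[
\max_{t_1\le t\le t_2}\norm{y(t)-\yh(t)}\ge c_1(\epsilon+h^2).
\]
\end{theorem}
\begin{proof}
Denote the maximum by $E$. Let $\bar y\in D$ and $\bar y_h\in S_h$ be the integrals of $y$
and $\yh$ over $(t_1,t_2)$. Integrating \eqref{abs} and \eqref{scheme}, and using Lemma
\ref{L:proj},
\[
L_h(\Pi\bar y-\bar y_h)
=P_h\Big(z(t_1)-z(t_2)+\int_{t_1}^{t_2}(\alpha z-N)\,dt\Big).
\]
By \eqref{agmon} and \eqref{A3}, the right side has norm at most $CE$. Since
$\norm{L_h^{-1}}\le C$ and $\norm{\bar y-\bar y_h}\le CE$, we get
\begin{equation}\label{low}
\norm{\bar y-\Pi\bar y}\le CE .
\end{equation}
Now \eqref{interp} and \eqref{proj} give $\epsilon|\bar y_x(1)|\le C(E+h^2)$, and
$\bar y_x(1)\ne0$. It remains to show that $h^2\le CE$ when $h>0$.

Let $q_h(v)$ be $h^{-2}$ times the $L^2$-distance from $v$ to the discontinuous piecewise
linear functions on the uniform partition. This is a seminorm with
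$q_h(v)\le C\norm{v_{xx}}$. For smooth $v$, Taylor's formula on each interval gives
$q_h(v)\to\norm{v_{xx}}/\sqrt{720}$ as $h\to0$. By density, the same holds for all
$v\in H^2$. Since $\bar y\ne0$ and $L$ is injective, $\bar y_{xx}\ne0$. By \eqref{low},
$h^2q_h(\bar y)\le CE$, and hence $h^2\le CE$ for small $h$.
\end{proof}

\begin{theorem}\label{T:range}
Let $r,\alpha>0$, $\gamma\ge0$ and $\gamma>\lambda(r)-\alpha$. There is $c_0>0$ with the
following property. For every partition there is $g\in D\cap C_c^\infty(0,1)$ such that,
for all sufficiently small $s>0$ and all $\epsilon>0$, the data $y_0=sg$ and
$y_{0h}=I_hy_0$ give $\yh\equiv0$ and
\[
\sup_{t\ge0}e^{\gamma t}\norm{y(t)-\yh(t)}=\sup_{t\ge0}e^{\gamma t}\norm{y(t)}>c_0 .
\]
\end{theorem}
\begin{proof}
Let $\phi$ be the first eigenfunction of $L$, with $|\phi|_0=1$, and let
$\lambda'>\lambda$ be the second eigenvalue. The functions $x$ and $\phi$ are linearly
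independent on $(0,x_1)$. So there is $g\in C_c^\infty(0,x_1)$ with $m(g)=0$ and
$(g,\phi)\ne0$. Then $g\in D$, $\ip g\phi\ne0$ and $I_hg=0$. In particular
$\yh\equiv0$.

Write $y=p(t)\phi+v$ with $\ip v\phi=0$, and put $F=p^2-|v|_0^2$. For fixed $T$,
\eqref{A1} and \eqref{agmon} give $\int_0^T\norm{y^3}=O(s^3)$. Thus
$y(T)/s\to e^{T(\alpha-L)}g$ in $L^2$ as $s\to0$. If $T\ge1$ is large, the first mode
dominates this limit, and so $F(T)>0$ for all small $s$.

Suppose that $\norm{y(t)}\le c_0e^{-\gamma t}$ for all $t\ge0$, where $c_0\le1$. By
\eqref{S2} and \eqref{A3} with $R=1$, $\norm{y(t)}_\infty\le Cc_0$ for $t\ge1$. Fix
$\kappa$ with $\max\{-\gamma,\alpha-\lambda'\}<\kappa<\alpha-\lambda$. For $t\ge T$,
\[
\tfrac12F'\ge(\alpha-\lambda)p^2-(\alpha-\lambda')|v|_0^2-Cc_0^2\big(p^2+|v|_0^2\big)
\ge\kappa F,
\]
provided $c_0$ is small in terms of $r$, $\alpha$ and $\gamma$ only. Hence
$F(t)\ge F(T)e^{2\kappa(t-T)}$. This contradicts $F\le|y|_0^2\le Ce^{-2\gamma t}$.
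\end{proof}

\begin{remark}
If $\alpha\ge\lambda(r)$, Theorem \ref{T:range} applies to every $\gamma>0$. The zero
state is then not even locally exponentially stable, and \eqref{M1} fails for every
$\gamma>0$. If $\alpha>\lambda(r)$, we may take $\gamma=0$, so convergence is not uniform
in time on bounded sets of data. If $\alpha<\lambda(r)$, no rate above
$\lambda(r)-\alpha$ is possible in Theorem \ref{T:stab} or in \eqref{M1}. We make no claim
about \eqref{M1} at the endpoint $\gamma=\lambda(r)-\alpha$.
\end{remark}

The two examples below are stated in the original variables.

\begin{example}
Let $k=\sqrt{\alpha/\nu}\in(\pi,\omega_*)$, so that the plant is unstable. By Lemma
\ref{L:eig}, the feedback \eqref{fb} is globally exponentially stabilizing exactly when
\[
r>\frac{k^2}{k\cot k-1},
\]
and Theorem \ref{T:main} applies to all these gains. For $\alpha/\nu=16\pi^2/9$ the
critical gain is about $12.37$, well above the bound $2.823$ in \cite{KK}. For
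$k\ge\omega_*$, no positive gain gives exponential stability.
\end{example}

\begin{example}
The data $\sin\pi x$ and $x(1-x)$ used in \cite[Section 6]{KS} do not satisfy
$y_0(1)=-rm(y_0)$, but they fall under Theorem \ref{T:main}(ii). If $\epsilon$ is
proportional to $h^l$ with $l>0$, then \eqref{M3} gives the order $\min\{l,2\}$ at
positive times. For $l=1,\frac43,2$ this is $1,\frac43,2$, whereas the right side of
\eqref{old} has order $\frac12,\frac23,1$. The orders reported for the state in
\cite{KS} are approximately $1$, $1.34$ and $2$.
\end{example}

\section*{Appendix.}
\begin{proof}[Existence and uniqueness in Theorem \ref{T:wp} and Lemma \ref{L:hapr}]
For $h>0$, \eqref{scheme} is a system of ordinary differential equations, and \eqref{A1}
excludes blow-up. Otherwise let $A$ be $L$, or $L_h$ with $h=0$, and consider
\[
w(t)=e^{-tA}y_0+\int_0^te^{-(t-s)A}f(w(s))\,ds
\]
in the space of functions $w\in C([0,T];L^2)\cap C((0,T];V)$, $T\le1$, with finite norm
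$\sup_t(\norm w+t^{1/2}\norm w_1)$. By \eqref{S2},
$\norm{e^{-tA}g}_1\le Ct^{-1/2}\norm g$. On a ball of this space, \eqref{agmon} gives
$\norm{f(v)-f(w)}\le Ct^{-1/2}\norm{v-w}$. The integral term therefore has Lipschitz
constant $CT^{1/2}$ on the ball. So there is a fixed point, with $T$ depending on $y_0$
only through $\norm{y_0}$. By \eqref{agmon} and Gronwall's inequality, the integral
equation has at most one solution in $C([0,T];L^2)$ with $\norm w_\infty^2\in L^1(0,T)$.

For $t>0$ the fixed point lies in the domain of $A^{1/2}$, and $f$ is locally Lipschitz
from this domain to $L^2$. When $-A$ generates an exponentially decaying analytic
semigroup, such a nonlinearity yields, for each datum in the domain of $A^{1/2}$, a local
classical solution \cite[Theorem 6.3.1]{Pa}. By uniqueness, $w$ is therefore $C^1$ with
values in $L^2$, and continuous with values in the domain of $A$, for $t>0$. Every
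solution of this class obeys \eqref{A1}. This bound gives global continuation. It also
gives $\norm w_\infty^2\in L^1(0,T)$, and hence uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:reg}]
In both cases $\norm{y_0}_1\le R$. Let $0<t\le1$, $\ell=t^{-1/2}$, and
\[
g=y_0-(Ky_0)(1)\,K^{-1}x^\ell .
\]
Then $g\in V_0$, $\norm{y_0-g}\le Ct^{1/4}$ and $\norm g_1\le Ct^{-1/4}$. Write
\[
y(t)=e^{-tL}(y_0-g)+e^{-tL}g+v,\qquad v=\int_0^te^{-(t-s)L}f(y)\,ds .
\]
By \eqref{A3} and \eqref{S1}, $\norm v\le Ct^{1/2}$ and $\norm v_1\le C$. The spectral
theorem gives $\norm{e^{-tL}g-g}\le Ct^{1/2}\norm g_1$. With \eqref{S1} and \eqref{S2}, we
obtain
\[
\norm{y(t)-y_0}\le Ct^{1/4},\qquad\norm{y(t)}_1\le Ct^{-1/4},
\]
and then $\norm{y(t)-y_0}_\infty\le C$ by \eqref{agmon}. For $t\ge1$, we use \eqref{S2} on
$(t-1,t)$, \eqref{A3} and Theorem \ref{T:stab} to get
$\norm{y(t)}_1\le Ce^{-\gamma_*t}$. Thus, for all $t>0$,
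\[
\norm{y(t)}_\infty+\norm{f(y(t))}+\tau^{1/4}\norm{y(t)}_1\le Ce^{-\gamma_*t}.
\]

For $0<k\le1$, the quotient $w=(y(\cdot+k)-y)/k$ solves $w_t+Lw=qw$ with a coefficient
$|q|\le C$. Hence $\norm{w(t)}\le C\norm{w(s)}$ for $0\le s\le t\le s+1$. Letting $k\to0$
gives the same inequality for $y_t$ when $s>0$. By \eqref{S1},
\[
\int_{t-\tau/2}^t\norm{y_t}^2\le C\tau^{-1/2}e^{-2\gamma_*t},
\]
and averaging in $s$ yields $\norm{y_t(t)}\le C\tau^{-3/4}e^{-\gamma_*t}$. Under (H1),
\[
y(k)-y_0=\int_0^ke^{-(k-s)L}\big(f(y)-Ly_0\big)\,ds
\]
has norm at most $Ck$. Then $\norm{w(0)}\le C$, and so $\norm{y_t}\le C$ on $(0,1]$. In
both cases, therefore, $\norm{y(t)-y_0}\le Ct^\sigma$ for $t\le1$, and
$\norm{y_t(t)}\le C\tau^{\sigma-1}e^{-\gamma_*t}$ for $t>0$. The bound for $\norm y_2$
follows from $Ly=f(y)-y_t$.

Finally, \eqref{S2} applied to $w$ on $(t-\tau/2,t)$ gives
\[
\int_{t-\tau/4}^t\norm w_2^2\le C\tau^{-1}\norm{w(t-\tau/2)}^2 .
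\]
Letting $k\to0$ shows that $y_t\in L^2_{\rm loc}((0,\infty);D)$ and proves the remaining
estimate.
\end{proof}

\end{document}
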